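# On the Attainable Winners of *h*-Amendment Procedures under Sophisticated Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang's $h$-amendment procedure generalizes the parliamentary amendment procedure by confronting the first candidate on the agenda with the next $h$ candidates. We ask which of $m$ candidates can be elected by a suitable agenda when the voters use backward induction and there are no pairwise ties. The classical answers are the Banks set for $h=1$ and the top cycle for $h=m-1$. In between, we show that the attainable winners include the Banks set and are $(h+1)$-kings of the majority tournament. Conversely, for $h\ge7$, a chair who may add $hm$ proposals that everybody ranks at the bottom can elect every $(h-1)$-king. Without such proposals, attainability is not monotone in $h$ and can depend on $m$ modulo $h$. Finally, deciding attainability is NP-complete for every fixed $h$, and polynomial-time solvable when $m-h$ is fixed.

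## 1 Introduction

Parliaments choose among competing proposals through a sequence of binary votes, and whoever orders the proposals can influence the result. Yang [17] recently embedded the familiar amendment procedure in a one-parameter family. Each round of the *$h$-amendment procedure* eliminates either the first candidate on the agenda or the next $h$ candidates. We call $h$ the *lookahead*. The value $h=1$ gives the amendment procedure, and $h=m-1$ gives the *full-amendment procedure*. Yang studied control by adding and deleting voters and candidates, with a fixed agenda and sincere voters.

We ask how the lookahead affects the power of a chair who chooses the agenda. For sincere voters it has no effect: every $h$ allows her to elect exactly the top cycle (see Section 2.2). The situation is different for *sophisticated* voters in the sense of Farquharson [7], who vote according to the eventual consequences of each round.

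The two ends of the family are well understood. For $h=1$, Miller [13] showed that the sophisticated winner is uncovered, Shepsle and Weingast [14] gave a recurrence for it, and Banks [2] characterized the attainable winners. Recognizing them is NP-complete by a theorem of Woeginger [16], even for five voters [1]. For $h=m-1$, the game is that of the successive procedure, and Miller [12] showed that the whole top cycle is attainable. Barberà and Gerber [3] extended these characterizations to arbitrary quotas, and Horan [8] characterized the decision rules of broad classes of legislative agendas. Bredereck et al. [4] solved sincere agenda control for the amendment and successive procedures in polynomial time. For intermediate lookaheads, we know of no earlier result beyond the general fact that sophisticated winners of binary procedures lie in the top cycle [11].

Our answer is in terms of *$k$-kings*, the candidates that reach every other candidate by at most $k$ majority victories (see, e.g., [9]). A *dummy* is an additional candidate that every voter ranks below all original candidates. Assuming no pairwise ties, we prove the following.

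- Every Banks winner is attainable, and every attainable winner is an $(h+1)$-king. The number $h+1$ is optimal (Theorem 1).
- For $h\ge7$, every $(h-1)$-king becomes attainable once $hm$ dummies are added (Theorem 2). Some $(h+1)$-kings remain unattainable with any number of dummies (Theorem 3).
- In a simple three-voter election, for $h\ge4$ and $m>3h$, a certain candidate is attainable exactly when $m\not\equiv2,3,4\pmod h$ (Theorem 4).
- Agenda control is NP-complete for every fixed $h$, and polynomial-time solvable for every fixed $m-h$ (Theorems 5 and 6).

**Table 1.** Sophisticated voting without pairwise ties.

| Lookahead | Attainable winners | Agenda control |
|---|---|---|
| $h=1$ | Banks set [2] | NP-complete [16] |
| fixed $h\ge2$ | between the Banks set and the $(h+1)$-kings (Thm. 1) | NP-complete (Thm. 5) |
| $h=m-c$, fixed $c$ | the same bounds (Thm. 1) | P (Thm. 6) |
| $h=m-1$ | top cycle [12] | P |

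### 1.1 Motivation

There are two reasons to study this question. First, sophisticated voting restrains the chair under the amendment procedure, and it is natural to ask how much of this restraint survives in Yang's generalization. Second, the intermediate procedures behave unlike either extreme. Dummies change neither the Banks set nor the top cycle. For intermediate lookaheads they can decide whether a candidate is attainable, although nobody ever wants them elected.

### 1.2 Organization

Section 2 fixes the model. Section 3 derives a recurrence for the sophisticated winner and then treats attainable winners, constant lookahead, and lookahead $m-c$. Section 4 lists open questions.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$.

### 2.1 Elections

An odd number of voters have linear preferences over $m$ candidates, so the majority relation is a tournament $T$. We write $a\to b$ if $a$ beats $b$. Every tournament arises from such an election, which can be constructed in polynomial time [10]. We therefore work directly with tournaments.

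Let $a\vee b$ be the majority winner between $a$ and $b$, with $a\vee a=a$. For a list of candidates, put
$$y\vee(c_1,\dots,c_k)=(\cdots((y\vee c_1)\vee c_2)\cdots)\vee c_k .$$
We call the intermediate results the *running values*.

Let $K_k(T)$ be the set of $k$-kings. The *top cycle* is $K_{m-1}(T)$. Every member of it starts a Hamiltonian path, since strong tournaments have Hamiltonian cycles [5]. A *chain* is a list in which each candidate beats all earlier ones. The *Banks set* $\mathrm{BA}(T)$ consists of the last members of those chains for which every outside candidate is beaten by a member.

### 2.2 Sophisticated Agenda Control

Suppose that the current agenda is $(c_1,\dots,c_k)$ with $k\ge2$. A round either *keeps* $c_1$ and eliminates the next $\min\{h,k-1\}$ candidates, or *drops* $c_1$. The last remaining candidate wins.

Sincere voters keep $c_1$ exactly when it beats all of those candidates. They can elect any member $p$ of the top cycle: use the reverse of a Hamiltonian path starting at $p$ as the agenda. They can elect nobody else, because a candidate is eliminated only when some survivor of that round beats it.

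Sophisticated voters know all preferences and vote for the continuation whose outcome they prefer. The winner $\sigma$ is thus defined by $\sigma(c_1)=c_1$ and
$$\sigma(c_1,\dots,c_k)=\sigma(c_1,c_{h+2},\dots,c_k)\vee\sigma(c_2,\dots,c_k).\tag{1}$$
It does not matter whether a round is one ballot or a sequence of pairwise ballots, all of which $c_1$ must win. This follows from the identity $(a\vee b)\vee b=a\vee b$.

Let $W_h(T)$ be the set of *attainable winners*, that is, the values of $\sigma$ over all agendas. The problem **Sophisticated Agenda Control** (SAC) asks, given $T$ and a candidate $p$, whether $p\in W_h(T)$.

### 2.3 Notation Used in Our Constructions

The distinguished candidate is always $p$, and $d(c)$ is the length of a shortest directed path from $p$ to $c$. Note that $d(a)\ge d(b)+2$ implies $a\to b$.

We write $T+k$ for $T$ with $k$ dummies added. Dummies do not change distances between other candidates. Each occurrence of $\bot$ in an agenda denotes a different dummy.

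We often specify a tournament by *levels*, with $p$ alone on level $0$. We list the *upward arcs*, each of which leads from some level $i$ to level $i+1$. Every other arc between different levels points to the lower level. Arcs within a level are arbitrary unless specified. Consequently, $d(c)$ is at least the level of $c$.

## 3 Our Results

It is convenient to read agendas backwards. The *input* $(y_1,\dots,y_m)$ stands for the agenda $(y_m,\dots,y_1)$. Its *trace* is $(s_1,\dots,s_m)$, where $s_n=\sigma(y_n,\dots,y_1)$ is the *output* at position $n$. The winner is $s_m$.

Let $P_n$ be the list of all $s_i$ with $i\le n$ and $i\equiv n\pmod h$, in increasing order of $i$. The list $P_0$ is empty. One may think of the trace as being dealt cyclically onto *piles* $1,\dots,h$. One pass over the piles is a *period*.

The following lemma extends the recurrence of Shepsle and Weingast [14], which is the case $h=1$.

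**Lemma 1.** *For every $n\in[m]$, we have $s_n=y_n\vee P_{n-1}$.*

*Proof.* Let $w_j=\sigma(y_n,y_j,y_{j-1},\dots,y_1)$ for $1\le j<n$, and let $w_j=y_n$ for $j\le0$. By (1), $w_j=w_{j-h}\vee s_j$ for $j\ge1$. Now unwind $s_n=w_{n-1}$. ∎

Call position $n$ *fresh* if $s_n=y_n$. The entries of $P_{n-1}$ lie in $\{y_1,\dots,y_{n-1}\}$, so Lemma 1 gives three facts.

- **(F1)** $s_n$ beats or equals $s_{n-1}$.
- **(F2)** Position $n$ is fresh if and only if $y_n$ beats every entry of $P_{n-1}$. In that case, $n$ is the first occurrence of $y_n$ in the trace. Otherwise $y_n$ never occurs in the trace and is beaten by one of its entries.
- **(F3)** If $n$ is not fresh, then $s_n$ is an entry of $P_{n-1}$ that beats or equals all later entries of $P_{n-1}$.

**Lemma 2.** *Suppose that $s_m=p$. Then $[m]$ can be partitioned into singletons $\{n\}$ with $s_n=p$ and* windows *$\{t-h+1,\dots,t\}\cap[m]$ with $t<m$ and $d(s_t)\le1$. Within such a window, $d(s_{t-i})\le i+1$. In particular:*

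*(a) every entry of the trace has distance at most $h$;*

*(b) among any $h$ consecutive entries, one has distance at most $1$;*

*(c) an entry of distance $h$ is immediately followed by entries of distances $h-1,\dots,1$, each beating the previous one.*

*Proof.* We partition $[n]$ by induction, for every $n$ with $s_n=p$. If $n$ is fresh, take $\{n\}$ and the windows ending at $n-1,n-1-h,\dots$. These qualify by (F2).

Otherwise, (F3) gives $i<n$ with $i\equiv n-1\pmod h$ such that $s_i=p$ beats or equals $s_{i+h},s_{i+2h},\dots,s_{n-1}$. Take the partition of $[i]$, the windows ending at $i+h,\dots,n-1$, and $\{n\}$.

The remaining statements follow because (F1) gives $d(s_{j-1})\le d(s_j)+1$. ∎

### 3.1 The Attainable Winners

**Theorem 1.** *For all $h$ and $T$, we have $\mathrm{BA}(T)\subseteq W_h(T)\subseteq K_{h+1}(T)$. For every $h$, some $T$ satisfies $W_h(T)\not\subseteq K_h(T)$.*

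*Proof.* The second inclusion follows from Lemma 2(a) and (F2).

For the first, let the chain $(t_1,\dots,t_k)$ witness that $t_k\in\mathrm{BA}(T)$. Form the input by inserting every other candidate between $t_i$ and $t_{i+1}$ (or after $t_k$), where $t_i$ is the first member that beats it. By induction, the trace runs through the chain in order, with repetitions. Indeed, each $t_i$ is fresh. A candidate inserted after $t_i$ beats $t_1,\dots,t_{i-1}$ and meets a pile ending in $t_i$, so its output is $t_i$. Hence $t_k$ wins.

For the last statement, a $3$-cycle suffices when $h=1$. Let $h\ge2$. Put $v_i$ on level $i$ for $i\in[h]$, put $v_i'$ on level $i$ for $i\in[h-1]$, and put $z$ on level $h+1$. The upward arcs lead from $p$ to all of level $1$, from $v_i$ to $v_{i+1}$, from $v_i'$ to all of level $i+1$, and from $v_h$ to $z$. Also let $v_i'\to v_i$. Consider the input
$$(v_h,\dots,v_1,\;v_{h-1}',\,z,\,v_{h-2}',\dots,v_1',\;p).$$
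The position of $z$ outputs $z\vee(v_h,v_{h-1}')=v_{h-1}'$, and all other positions are fresh. So $p$ wins, although $d(z)=h+1$. ∎

We next show that dummies make the upper bound nearly exact. The idea is to let a path circulate through the trace while the other candidates are used up, one per period.

**Lemma 3.** *Let $h\ge3$. Suppose that lists $(c_1,\dots,c_{h-1})$ and $Q=(q_1,\dots,q_k)$, where $k\ge0$, satisfy the following, with $b=c_1$ and $a=c_{h-1}$.*

1. *Each $c_{j+1}$ beats or equals $c_j$, equal terms are consecutive, and $b\to a$.*
2. *Either $a=p$, or $p\to a$ and $p$ is in neither list.*
3. *The $q_i$ are distinct, differ from all $c_j$, and satisfy $b\to q_i\to a$. If $k\ge1$, then $c_j\to q_k$ for some $j\ge2$.*
4. *If $y\ne p$ is outside both lists and beats both $a$ and $b$, then $k\ge1$ and $y\vee Q=q_k$.*

*Then $p\in W_h(T+\ell)$ for every $\ell\ge hm$.*

*Proof.* The input of the first period is $(c_1,\dots,c_{h-1},a)$, with every repetition replaced by $\bot$. Its output is $(c_1,\dots,c_{h-1},a)$.

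We then use one period for each remaining candidate other than $p$, in the four phases below. When $k\ge1$, let $j^*\ge2$ be the least index with $c_{j^*}\to q_k$.

| Candidate | Input | Output |
|---|---|---|
| $q_1,\dots,q_k$, in order | $(q_i,\bot,\dots,\bot)$ | $(q_i,c_1,\dots,c_{h-1})$ |
| $y$ beaten by $a$ | $(y,\bot,\dots,\bot)$ | $(a,c_1,\dots,c_{h-1})$ |
| any further $y$ beaten by $b$ | $(\bot,y,\bot,\dots,\bot)$ | $(a,c_1,\dots,c_{h-1})$ |
| any further $y$ | $(\bot,y,\bot,\dots,\bot)$ | $(a,q_k,\dots,q_k,c_{j^*},\dots,c_{h-1})$ |

We verify the outputs by induction.

- Pile $h$ contains only $a$. This gives the first output of each period.
- Pile $1$ consists of $b$, then members of $Q$, then copies of $a$. It returns $b$ for every input beaten by $b$. In the last phase it returns $q_k$, by condition 4 and $q_k\to a$.
- For $2\le j\le h-1$, pile $j$ is $(c_j,c_{j-1},\dots,c_{j-1})$ during the first three phases, and a dummy returns $c_j$. In the last phase, piles $2,\dots,j^*$ receive copies of $q_k$. Those before $j^*$ then return $q_k$, while pile $j^*$ still returns $c_{j^*}$.

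If $a=p$, the last output is $p$. Otherwise append $p$, which is fresh because it meets pile $h$.

There are at most $m$ periods, so at most $hm$ dummies have been used. Place any surplus dummies at the start of the input. They only add dummies at the bottoms of the piles, which changes none of the above outputs. ∎

**Theorem 2.** *Let $T$ have $m$ candidates, and let $\ell\ge hm$. If $h\ge5$, then $K_{h-2}(T)\subseteq W_h(T+\ell)$. If $h\ge7$, then $K_{h-1}(T)\subseteq W_h(T+\ell)$.*

*Proof.* Let $p$ be such a king. If $p$ beats everybody, Theorem 1 applies.

Otherwise build a chain greedily. Among the candidates of distance at least $2$ that beat all those chosen so far, always choose one of maximum distance. Write the resulting chain as $(t_1,\dots,t_r,b)$, where $r\ge0$. All its members have distance at least $d(b)$. Every other candidate $y$ with $d(y)\ge2$ is beaten by a member. If such a $y$ beats $b$, it follows that $r\ge1$ and $y\vee(t_1,\dots,t_r)=t_r$. We apply Lemma 3 in three cases.

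**Case 1: $d(b)\le h-3$.** Let $c_1=c_2=b$. Continue backwards along a shortest path from $p$ to $b$, and repeat $p$ until the list has length $h-1$. Let $Q=(t_1,\dots,t_r)$. Here $a=p$, and the candidates beating $a$ are exactly those of distance at least $2$. All four conditions follow.

**Case 2: $d(b)=h-2$.** Use the same construction, but stop at the path vertex $a$ of distance $1$, which is $c_{h-1}$. All chain members have distance at least $3$, so they beat every candidate of distance $1$. All four conditions follow again.

**Case 3: $d(b)=h-1$ and $h\ge7$.** All chain members have distance $h-1$. Moreover, $r\ge1$, since $b$ is beaten by a candidate of distance $h-2$.

Let $g_3\to g_2\to g_1\to g_0=t_r$ be the end of a shortest path from $p$. Let $c_1=b,c_2,\dots,c_{h-1}=a$ run backwards along a shortest path from $p$ to $b$, so that $d(c_j)=h-j$. If $g_1\to b$, choose this path with $c_2=g_1$.

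Let $i$ be least such that some $c_j$ with $j\ge2$ beats $g_i$. It exists because $c_2\to g_3$. Put
$$Q=(t_1,\dots,t_r,g_1,\dots,g_i).$$
The candidates $g_1,\dots,g_i$ differ from the chain members by their distances, and from $c_2,\dots,c_{h-1}$ by the minimality of $i$. They beat $a$, because their distances are at least $h-4\ge3$. They are also beaten by $b$. For $g_2$ and $g_3$ this follows from the distances, and $g_1\to b$ would have given $i=0$.

Finally, an outside candidate $y\neq p$ that beats $b$ has $d(y)\ge2$. Its running value along $Q$ reaches $t_r$ and ends at $g_i$. ∎

The next theorem shows that the bound $h-1$ can be improved by at most one.

**Theorem 3.** *For every $h$, there are $T$ and $p\in K_{h+1}(T)$ such that $p\notin W_h(T+\ell)$ for all $\ell\ge0$.*

*Proof.* By Erdős [6], there is a tournament $F$ in which every set of at most $h$ vertices has a common out-neighbor. For $i\in[h+1]$ and each vertex $\alpha$ of $F$, put a candidate $(i,\alpha)$ on level $i$. Level $1$ is a copy of $F$. The upward arcs form the paths $p\to(1,\alpha)\to\dots\to(h+1,\alpha)$. Thus $p$ is an $(h+1)$-king.

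Suppose that $p$ wins. By Lemma 2(a) and (F2), each $(h+1,\alpha)$ is beaten by an entry of the trace, which must be $(h,\alpha)$. By Lemma 2(c), every $(1,\alpha)$ therefore occurs in the trace.

By (F1), the dummies in the trace form a prefix. Consider the first $h$ entries after this prefix, and choose $\alpha$ beaten in $F$ by all their second coordinates. Then $(1,\alpha)$ neither equals nor beats any of these entries. Every later position meets a pile containing one of them. So $(1,\alpha)$ is never fresh, a contradiction. ∎

Without dummies, arithmetic obstructions appear. Let $A$ be a set of two candidates, and let $Z$ be a set of $m-4$ candidates. Let $T_m$ be the majority tournament of the three votes
$$Z\succ p\succ A\succ w,\qquad w\succ Z\succ p\succ A,\qquad A\succ w\succ Z\succ p .$$
Its levels $0,1,2,3$ are $\{p\},A,\{w\},Z$, and all arcs between consecutive levels are upward. Thus $p$ is a $3$-king, although every member of $Z$ is unanimously preferred to $p$.

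**Theorem 4.** *Let $h\ge4$ and $m\ge3h+1$. Then $p\in W_h(T_m)$ if and only if $m\not\equiv2,3,4\pmod h$.*

*Proof.* The level of $a\vee b$ depends only on the levels of $a$ and $b$, so we write levels in place of candidates. Let $r\in[h]$ satisfy $r\equiv m-1\pmod h$. The stated condition means $r\ge4$.

$(\Leftarrow)$ Take $y_1=2$, $y_r=y_{h+r-1}=1$ and $y_m=0$, with $3$ everywhere else. Write exponents for repetition. By Lemma 1, the outputs before position $m$ are
$$2^{r-1}\,1\,3^{h-r},\qquad 3\,2^{r-3}\,1\,1\,3^{h-r},\qquad 3\,2^{r-2}\,1\,3^{h-r}$$
in the first period, the second period, and all later periods, respectively. Pile $r$ contains only $1$s, so position $m$ is fresh.

$(\Rightarrow)$ Suppose that $s_m=0$, and let $N$ be the position of $p$, which is fresh. By (F2) applied to a member of $Z$, the trace contains a $2$ or a $3$. By (F1), it then contains both a $2$ and a $1$. In particular, the position of $w$ outputs $2$.

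Call a position *ordinary* if its input is $3$. A running value drops by at most one level at a time. Hence an ordinary position can output $1$ only if the pile it meets has the subsequence $2,1$. It can output $0$ only if that pile has the subsequence $2,1,0$.

Call $n$ a *seed* if $y_n=s_n=1$. Call $n$ *armed* if $s_n=1$ and $P_n$ contains a $2$. Tracing back, every output $1$ that is not a seed is preceded by an armed seed.

**Step 1: no position has input $1$ and output $0$.** Suppose that position $n$ does. Then there is exactly one seed.

If $N>1$, then $P_{N-1}$ consists of $1$s, and its first entry is an unarmed seed.

If $N=1$, the second $0$ of the trace cannot be at an ordinary position, so it is at $n$. By (F3), $P_{n-1}=(0,1,\dots,1)$. If $n=2$, both $0$s lie at the bottoms of piles, and no further $0$ can appear. This contradicts $s_m=0$. So $n>2$, and $h+1$ is an unarmed seed.

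In both cases the only seed is unarmed and lies in $[h+1]$. The trace thus has a single $1$, and no ordinary position outputs $0$. It follows that $N\le h+1$ and $n=m$. All outputs strictly between $h+1$ and $m$ are then at least $2$, contradicting Lemma 2(b).

**Step 2: locating the seeds.** If $N<m$, the second $0$ is at an ordinary position by Step 1, so $P_N$ has the subsequence $2,1,0$. If $N=m$, then $P_{N-1}$ has at least three $1$s, and one of them is not a seed. Either way, $N\ge2h+1$ and there is an armed seed before $N$.

Let $\rho\in[h]$ satisfy $\rho\equiv N-1\pmod h$. Since $P_{N-1}$ consists of $1$s, we have $s_\rho=s_{h+\rho}=1$, and neither position is armed. Position $\rho$ is a seed. The other seed is armed, so $h+\rho$ is not a seed.

For $i\in[h]$, an output $1$ at $h+i$ that is not a seed requires $i\ge2$, $s_{i-1}=2$ and $s_{h+i-1}=1$. Iterating, the armed seed is at a position $h+j$ with $1\le j<\rho$, and
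$$s_j=\dots=s_{\rho-1}=2,\qquad s_{h+j}=\dots=s_{h+\rho}=1 .$$
All positions strictly between $\rho$ and $h+j$ are therefore ordinary. Those among them that are at most $h+1$ output $3$. By (F1), a $3$ cannot be followed by a $1$. So either $j\ge3$, or $j=1$ and $\rho=h$. In both cases $\rho\ge4$, which finishes the proof if $N=m$.

**Step 3: $N<m$ is impossible.** In this case $P_N$ contains a $2$ and a $1$. Each entry of $P_N$ at a position greater than $1$ directly follows a $1$, so by (F1) it is not a $2$. Hence $P_N$ begins with $s_1$, and $\rho=h$.

The $1$ in $P_N$ is a seed, because $P_{N-1}$ has no $2$. Thus $j=1$, and the trace begins with $2^{h-1}1^{h+1}$. At every later ordinary position, the running value is $1$ or $3$ after two entries. By induction, $2$ is never output again.

One of the positions $2h+1$ and $3h+1$ is ordinary. It meets pile $h$, which has no $2$, and outputs $3$. By (F1), all later outputs are $3$, contradicting $s_m=0$. ∎

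Thus Theorem 2 fails without dummies for every $h\ge5$. Increasing the lookahead can also take options away from the chair.

**Corollary 1.** *If $h,h'\ge4$ and $h\nmid h'$, then $W_h(T)\not\subseteq W_{h'}(T)$ for the majority tournament $T$ of some three-voter election.*

*Proof.* The proper interval $\{2,3,4\}$ of $\mathbb Z_h$ is not invariant under any nonzero shift. Choose $i\in\{2,3,4\}$ with $i+h'\not\equiv2,3,4\pmod h$. Apply Theorem 4 to both lookaheads, with $m=i+h'+3hh'$. ∎

### 3.2 Agenda Control for Constant $h$

Our reduction for $h\ge3$ needs an auxiliary tournament. The following lemma combines the classical doubling of skew Hadamard matrices (see [15]) with the argument known as Lindsey's lemma.

**Lemma 4.** *For every power of two $N$, one can construct in time polynomial in $N$ a tournament $F$ on $[N]$ with the following properties. First, $b+1\to b$ for all $b<N$. Second, if every member of $Y$ beats or equals every member of $X$, then $|X||Y|\le N$.*

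*Proof.* Start from $H=(1)$ and repeatedly replace $H$ by
$$\begin{pmatrix}H&H\\-H^{\mathsf T}&H^{\mathsf T}\end{pmatrix}.$$
By induction, the matrix of order $N$ satisfies $H+H^{\mathsf T}=2I$ and $HH^{\mathsf T}=NI$. For $b\ne b'$, let $b\to b'$ when $H_{bb'}=1$. For $X$ and $Y$ as stated,
$$|X||Y|=\mathbf 1_Y^{\mathsf T}H\mathbf 1_X\le\sqrt{N|X||Y|}.$$
Finally, relabel the vertices along a Hamiltonian path. ∎

**Theorem 5.** *For every fixed $h\ge1$, SAC for the $h$-amendment procedure is NP-complete.*

*Proof.* Lemma 1 gives membership in NP, and the case $h=1$ is Woeginger's theorem [16]. For $h\ge2$ we reduce from CNF satisfiability.

**The case $h=2$.** Replace the formula by the conjunction of two copies on disjoint variables. Let the result have variables $1,\dots,\nu$ and $q$ clauses. Besides $p$ and $\nu+q-1$ dummies, create the following candidates.

- Level $1$ consists of $a_1,\dots,a_{\nu+1}$, all beaten by $p$. The candidate $a_{\nu+1}$ beats the other $a_j$.
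- Level $2$ consists of the literals. The candidate $a_j$ beats exactly the literals of variables at most $j$. Literals of smaller variables beat literals of larger variables.
- Level $3$ consists of the clauses. A literal beats exactly the clauses containing it.

$(\Rightarrow)$ Let $x_1,\dots,x_\nu$ be the true literals of a satisfying assignment. Let $f_1,\dots,f_{\nu+q}$ be the false literals and the clauses. Use the input
$$(x_1,a_1,\dots,x_\nu,a_\nu,\;a_{\nu+1},f_1,\;\bot,f_2,\;\dots,\;\bot,f_{\nu+q},\;p).$$
The first $2\nu+1$ positions are fresh. Each $f_i\vee(x_1,\dots,x_\nu)$ is a literal, because every clause is satisfied. So all further outputs before the last position equal $a_{\nu+1}$. The even pile lies in level $1$, and $p$ wins.

$(\Leftarrow)$ Suppose that $p$ wins. By Lemma 2(a) and (F2), every clause contains a literal occurring in the trace. By Lemma 2(c), a literal of variable $i$ is followed by some $a_j$ with $j\ge i$. Every later fresh literal at a position of the same parity must beat this $a_j$. Hence, within each parity, the variables of the fresh literals strictly increase.

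Suppose that two variables $i<j$ each have both literals in the trace. Then each parity contains a fresh literal of $i$, and later one of $j$. The last of these four belongs to $j$. It must beat the literal of $i$ of the other parity, which it does not.

So at most one variable has both literals in the trace. In one of the two copies, the literals in the trace are consistent and satisfy every clause.

**The case $h\ge3$.** Let the formula have $\nu\ge1$ variables and $q\ge1$ clauses. Put $r=2\nu+q-1$ and $B=2r+1$, and note that $r>\nu$.

Form *groups* $G_1,\dots,G_r$ of *items*. For $g\le\nu$, the group $G_g$ consists of the two literals of variable $g$. Each later group consists of one new item, and we write $G_r=\{i^*\}$. The *constraints* are the $r$ groups and the $q$ clauses. If the formula is satisfiable, some choice of one item per group meets every constraint. Otherwise, meeting every constraint requires at least $r+1$ items.

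Let $N$ be the least power of two with $N\ge(4hB)^2$, and take $F$ from Lemma 4. Divide the *dates* $1,\dots,NB$ into $N$ consecutive *blocks* of $B$ dates. Besides $p$ and $B$ dummies, create the following candidates.

- For each block $b<N$ and each item $i\in G_g$, create $u_{b,i}$ on level $h-1$ with date $(b-1)B+2g-1$. Also create $x_{b,i}$ on level $h$ with date $(b-1)B+2g$.
- For each block $b<N$, create a *stopper* on level $h-1$ with date $bB$. For each constraint $C$, create $z_{b,C}$ on level $h+1$.
- For each date of block $N$, create one candidate on level $h-1$ with that date.
- For each date $\pi$ and each $j\in[h-2]$, create $a_{\pi,j}$ on level $j$.

The upward arcs are as follows.

- For $0\le j\le h-3$, all of level $j$ beats all of level $j+1$.
- The candidate $a_{\pi,h-2}$ beats the candidates on level $h-1$ of date at most $\pi$.
- The candidate $u_{b,i}$ beats $x_{b,i}$, and the stopper of block $b$ beats $x_{b,i^*}$.
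- The candidate $x_{b,i}$ beats $z_{b,C}$ when $i\in C$.

On level $h$, later dates beat earlier dates. On level $h-1$ the same holds within a block, and arcs between different blocks follow $F$.

Each block $b<N$ has $2(r+\nu)+1+r+q=2B$ candidates on the top three levels. Block $N$ and the dummies contribute another $2B$. Therefore $m=hNB+1$, and the construction takes polynomial time.

$(\Rightarrow)$ Choose one item per group so that all constraints are met. *Select* the $u_{b,i}$ and $x_{b,i}$ of the chosen items, all stoppers, and the level-$(h-1)$ candidates of block $N$. Each date $\pi$ has exactly one selected candidate $e_\pi$. Each block $b<N$ has $B$ unselected candidates on the top three levels, which we call its *leftovers*.

Let $f_\pi$ run through the dummies during block $1$, and through the leftovers of block $b$ during block $b+1$. Give period $\pi$ the input
$$(e_\pi,\,f_\pi,\,a_{\pi,h-2},\dots,a_{\pi,1}),$$
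and append $p$ after the last period. Put $\hat e_\pi=e_\pi$ if $e_\pi$ is on level $h-1$, and $\hat e_\pi=e_{\pi-1}$ otherwise. We show by induction that period $\pi$ outputs
$$(e_\pi,\,\hat e_\pi,\,a_{\pi,h-2},\dots,a_{\pi,1}).$$

The first position is fresh, since $e_\pi$ beats $a_{\pi',1}$ for all $\pi'<\pi$. Once the second output is established, the upward arcs make the remaining positions fresh.

For the second position, observe that $\hat e_{\pi-1}\vee e_\pi=\hat e_\pi$. At block boundaries this uses the arcs $b+1\to b$ of $F$. So a dummy has running values $\hat e_1,\hat e_2,\dots$ along the pile $(e_1,e_2,\dots)$. It suffices to show that the running value of a leftover of block $b$ joins this sequence by date $bB$.

Suppose that the running value becomes a selected level-$h$ candidate. It then survives the later $u$-candidates of that block and is displaced by each later $x$-candidate. The last of these is displaced by the stopper, so the running value joins the sequence at the end of that block. Now consider the three kinds of leftovers.

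- A leftover $z_{b,C}$ is displaced by the first selected $x_{b,i}$ with $i\in C$.
- A leftover $x_{b,i}$ with $i\in G_g$ is displaced by the selected $x$-candidate of group $g$ or $g+1$ in block $b$. Here $g\le\nu<r$.
- A leftover $u_{b,i}$ either loses to $e_1$ and joins at once, or loses to the level-$h$ candidate $e_2$.

This proves the claim. Pile $h$ lies in level $1$, so $p$ wins.

$(\Leftarrow)$ Suppose that $p$ wins although the formula is unsatisfiable. By Lemma 2(a) and (F2), for each $b<N$ the items $i$ with $x_{b,i}$ in the trace meet all constraints. There are at least $r+1$ such items.

By Lemma 2(c), each of these $x_{b,i}$ is followed by a level-$(h-1)$ candidate that beats it. These followers are distinct, since no candidate on level $h-1$ beats two candidates on level $h$. Hence at least $2(r+1)(N-1)=(B+1)(N-1)$ fresh positions have output on level $h-1$ or $h$.

By Lemma 2, each such position is $t-h+1$ or $t-h+2$ for some window ending at $t$. There are at most $NB$ windows. So at least
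$$(B+1)(N-1)-NB=N-B-1$$
windows contain two such positions. Among them, choose $k\ge(N-B-1)/h$ whose endpoints are congruent modulo $h$.

Let $(g_1,g_1'),\dots,(g_k,g_k')$ be the first two outputs of these windows, in order. These $2k$ candidates are distinct, and all $g_j'$ lie on level $h-1$. By (F2),
$$g_j'\to g_i\qquad\text{whenever }i\le j.$$
Taking $j=k$ shows that all but at most one of the $g_i$ also lie on level $h-1$.

Let $X$ be the set of blocks of the level-$(h-1)$ candidates $g_i$ with $i\le\lceil k/2\rceil$. Let $Y$ be the set of blocks of the $g_j'$ with $j\ge\lceil k/2\rceil$. A block has at most $B$ candidates on level $h-1$, so $|X|,|Y|\ge(k/2-1)/B$. Every member of $Y$ beats or equals every member of $X$ in $F$. Lemma 4 now gives $k\le2B\sqrt N+2$, and so
$$N-B-1\le hk\le2hB\sqrt N+2h\le N/2+2h .$$
This contradicts $N\ge(4hB)^2$. ∎

### 3.3 Agenda Control for Lookahead $m-c$ with Constant $c$

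At the other end of the family, all but constantly many positions meet a pile with a single entry.

**Lemma 5.** *Let $Y$ be a set of candidates, and let $u\notin Y$ and $v\in Y$. Let $I$ be the set of members of $Y$ that beat $u$, and let $Y_v$ be the set reachable from $v$ within $Y$. Some ordering $L$ of $Y$ satisfies $u\vee L=v$ if and only if $\emptyset\ne I\subseteq Y_v$. Some ordering satisfies $u\vee L=u$ if and only if $I=\emptyset$.*

*Proof.* The second statement is immediate. We prove the first.

$(\Rightarrow)$ The running values other than $u$ lie in $Y_v$, and the first of them lies in $I$. Every member of $I$ is one of these values or is beaten by one of them.

$(\Leftarrow)$ Take a Hamiltonian path of $Y_v$ starting at $v$, and cut it after its last member of $I$. All members of $Y$ outside the resulting path lose to $u$. List them first, and then list the path in reverse. ∎

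**Theorem 6.** *For every fixed $c\ge1$, SAC for the $(m-c)$-amendment procedure is solvable in time $m^{2c+O(1)}$.*

*Proof.* If $m<2c$, try all agendas. Otherwise $h=m-c\ge c$. Enumerate $y_1,\dots,y_c$, the final inputs $y_{h+2},\dots,y_m$, and the intended value $v$ of $s_{h+1}$. There are at most $m^{2c}$ choices.

The first $c$ inputs determine $s_1,\dots,s_c$. By Lemma 1,
$$s_{h+j+1}=y_{h+j+1}\vee(s_j,s_{h+j})\qquad(j\in[c-1]),$$
so the choices determine $s_m$. Discard them unless $s_m=p$.

The remaining candidates occupy positions $c+1,\dots,h+1$, where $s_n=s_{n-1}\vee y_n$. Lemma 5, with $u=s_c$, decides in polynomial time whether they can be ordered so that $s_{h+1}=v$. ∎

## 4 Conclusion

For sophisticated voters without pairwise ties, the lookahead measures how far the chair can stray from a Condorcet winner. She can never elect a candidate that is not an $(h+1)$-king. With enough dummies and $h\ge7$, she can elect every $(h-1)$-king. On a given candidate set, her exact options are NP-hard to recognize for every fixed lookahead, and they need not grow with it.

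We leave the following questions open.

- Do dummies make every $h$-king attainable? This is the case between Theorems 2 and 3.
- Is there a constant $h$ for which every $2$-king is attainable without dummies? By Theorem 4, this fails for $3$-kings at every $h\ge4$.
- Is SAC fixed-parameter tractable with respect to $m-h$?
- Does the problem remain hard if the chair may add arbitrarily many dummies? Our reduction for $h=2$ shows that it does in that case, but the reduction for $h\ge3$ uses the length of the agenda.
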